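\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{note}{Note}[section]
\newtheorem{example}{Example}[section]

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the fundamental identities\\ for integrated quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{Abstract.}
We give a short proof of the theorem on which Gribkova, Wang and Zitikis base their inference theory for integrated quantiles. The theorem converts an integrated difference of quantile functions into an integrated difference of distribution functions, with an explicit non-negative remainder and two bounds for it. The proof integrates one difference of indicators in two orders. The same function, evaluated at the boundary probability level, gives the remainder, its sign, and both bounds. No auxiliary lemma is needed, and one pointwise identity covers the upper, lower, and middle layers. Moment assumptions are replaced by the requirement that the left-hand side exist.
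\par}

{\small\tableofcontents}

\section{Introduction}
\label{intro}

An empirical cumulative distribution function (cdf) is an average, whereas an empirical quantile is not. It therefore pays to rewrite quantile-based statistics in terms of cdf's. Typical targets are the tail-value-at-risk and the Lorenz curve,
\[
\mathrm{TVaR}(p)=\frac{1}{1-p}\int_p^1F^{-1}(u)\dd u
\qquad\text{and}\qquad
\mathrm{LC}(p)=\frac1\mu\int_0^pF^{-1}(u)\dd u ,
\]
where $\mu$ is the mean of the cdf $F$ and $F^{-1}(u)=\inf\{x\in\R: F(x)\ge u\}$. For $u\in(0,1)$ the quantile $F^{-1}(u)$ is finite and, since $F$ is non-decreasing and right-continuous,
\begin{equation}\label{switch}
F^{-1}(u)\le x\quad\Longleftrightarrow\quad u\le F(x).
\end{equation}
This equivalence is all that we shall need to know about quantiles.

\citet{cz1996} carried out such a rewriting for the Lorenz curve, by means of a process that goes back to \citet{v1972}. For a general pair of cdf's, \citet[Theorem~2.2]{wz2023} found the error in closed form, showed that it is non-negative, and bounded it. \citet[Theorem~3.1]{gwz2025} stated the identity with a bound in terms of the uniform distance between the cdf's, valid without any continuity assumption. From this theorem and its two companions (their Theorems~5.1 and~6.1) they derived consistency, bias, and limiting distributions under arbitrary sampling designs. More recently, \citet[Lemma~2.4]{bk2026} gave a brief derivation of a version of the identity, with the remainder in a different form.

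The arguments of \citet{gwz2025} and \citet{bk2026} both begin with a formula for the integrated quantiles of one cdf, and then subtract two copies of it. The proof in the present paper omits that stage. It works from the start with
\begin{equation}\label{kernel}
k(u,x)=\ind\{u\le F(x)\}-\ind\{u\le G(x)\},\qquad u\in(0,1),\ x\in\R,
\end{equation}
which is the signed indicator of the region between the graphs of the cdf's $F$ and $G$.

\begin{note}\label{note-origin}
Integrating $k$ in two orders is a classical device. With a weight function $w$ and its primitive $K_w$, it gives
\[
\int_0^1\big(G^{-1}(u)-F^{-1}(u)\big)w(u)\dd u=\int_\R\Big(K_w\big(F(x)\big)-K_w\big(G(x)\big)\Big)\dd x ,
\]
and linearizing the last integrand is a standard approach to $L$-statistics \citep{b1979,s1980}. \citet[Section~9 and Appendix~A.6.4]{gwz2025} prove this formula in just this way, but set it aside because a Taylor expansion of $K_w$ calls for a smooth weight. Our point is that for the weight $\ind\{u>p\}$ the error of linearization is an explicit multiple of $k(p,x)$. Every assertion of their theorem can then be read off from $k$.
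\end{note}

\section{An overview}
\label{overview}

Following \citet{gwz2025}, we call the integrals of a quantile function over $(p,1)$, $(0,p)$, and $(p_1,p_2)$ the upper-, lower-, and middle-layer integrals. Section~\ref{sect-upper} states the main theorem, which concerns the upper layer, and compares our proof with earlier ones. Sections~\ref{sect-lower} and~\ref{sect-middle} state the two companion theorems, and Section~\ref{conclusion} concludes. All three theorems are proved in Appendix~\ref{app-proofs}, using only equivalence~\eqref{switch} and Fubini's theorem. Appendix~\ref{app-note} justifies a side remark on the hypothesis.

\begin{note}
Integrals are Lebesgue integrals, and those with limits are oriented: $\int_a^b=-\int_b^a$. Thus, for real $a$ and $b$ in either order, integrating from $a$ to $b$ means integrating over $\R$ against $\ind\{a\le x\}-\ind\{b\le x\}$.
\end{note}

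\section{The upper-layer integral}
\label{sect-upper}

Fix $p\in(0,1)$. Let $\mathcal F_1^+$ be the class of cdf's whose quantile functions are integrable over $(p,1)$; these are the cdf's of random variables $X$ with $\mathbb E(X^+)<\infty$. For arbitrary cdf's $F$ and $G$, put
\[
\Rem(p;F,G)=\int_{G^{-1}(p)}^{F^{-1}(p)}\big(G(x)-p\big)\dd x .
\]
The next result is Theorem~3.1 of \citet{gwz2025} under a weaker hypothesis.

\begin{theorem}\label{thm-upper}
Suppose that the cdf's $F$ and $G$ satisfy
\begin{equation}\label{cond}
\int_p^1\big|G^{-1}(u)-F^{-1}(u)\big|\dd u<\infty ,
\end{equation}
as they do whenever $F,G\in\mathcal F_1^+$. Then $F-G$ is integrable over $[F^{-1}(p),\infty)$, and
\begin{equation}\label{eq-upper}
\int_p^1\big(G^{-1}(u)-F^{-1}(u)\big)\dd u
=\int_{F^{-1}(p)}^\infty\big(F(x)-G(x)\big)\dd x-\Rem(p;F,G).
\end{equation}
Moreover, with or without condition~\eqref{cond},
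\begin{equation}\label{bounds}
\begin{split}
0\le\Rem(p;F,G)&\le\int_{G^{-1}(p)}^{F^{-1}(p)}\big(G(x)-F(x)\big)\dd x\\
&\le\big|G^{-1}(p)-F^{-1}(p)\big|\,\sup_{x\in\R}\big|G(x)-F(x)\big| .
\end{split}
\end{equation}
\end{theorem}

\begin{note}[the original proof]\label{note-gwz}
\citet[Lemma~A.1]{gwz2025} first evaluate the mean of $(X-F^{-1}(p))^+$ in two ways, by Fubini's theorem and by the quantile transform, to get
\begin{equation}\label{one-cdf}
\int_p^1F^{-1}(u)\dd u=(1-p)F^{-1}(p)+\int_{F^{-1}(p)}^\infty\big(1-F(x)\big)\dd x .
\end{equation}
They subtract this from the same formula for $G$, move a limit of integration, and collect the boundary terms into the remainder. They then determine its sign, and bound it by exchanging $F$ and $G$. The other two layers each receive their own analogue of~\eqref{one-cdf} and their own computation. Our proof has no preliminary formula, no quantile transform, and no boundary terms to collect, and it obtains all of~\eqref{bounds} from one pointwise chain of inequalities.

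The original argument can also be shortened by quoting the minimization formula of \citet{ru2002}, or the convex duality described by \citet{gb2017}. Those results, however, contain~\eqref{one-cdf} and the sign of the remainder, so the work is only moved into their proofs. Here~\eqref{one-cdf} is a consequence: it is equation~\eqref{eq-upper} with $G$ degenerate at $F^{-1}(p)$.
\end{note}

\begin{note}[the closest earlier proof]\label{note-bk}
\citet[Lemma~2.4]{bk2026} treat the lower layer under moment assumptions. They integrate layer-cake representations of the positive and negative parts of a quantile function, subtract the resulting formulas for $F$ and $G$, recombine the two half-lines, and check integrability of the linear term by a separate estimate. Their remainder is the integral over $\R$ of the non-negative function
\[
r(x)=\big(p-G(x)\big)^+-\big(p-F(x)\big)^++\big(G(x)-F(x)\big)\ind\{F(x)<p\}.
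\]
Exact linearization under the integral sign is thus already in their work. The closed form of the remainder and the upper bounds in~\eqref{bounds}, which they do not need, are not part of their lemma.

We simplify this argument in two respects. First, applying Fubini's theorem directly to $k$ replaces all four steps just listed. Second, the remainder arrives in the factorized form
\[
r(x)=\big(p-G(x)\big)k(p,x),
\]
which displays its closed form, its sign, and its bounds together. As a piece of algebra, this factorization is the one-step Tanaka formula familiar from the pathwise theory of local times \citep[e.g.,][]{dos2018}. What we contribute is therefore a shorter route, made of known elementary ingredients.
\end{note}

\begin{note}[the hypothesis]\label{note-sharp}
Condition~\eqref{cond} holds if and only if $F-G$ is integrable over $[F^{-1}(p),\infty)$; see Appendix~\ref{app-note}. Hence equation~\eqref{eq-upper} is valid as soon as the integral on either side converges absolutely.
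\end{note}

\begin{example}
Let $F$ be a Cauchy cdf, and let $G(x)=F(x-c)$ with $c>0$. Neither cdf is in $\mathcal F_1^+$, and both sides of~\eqref{one-cdf} are infinite. Since $G^{-1}-F^{-1}\equiv c$, Theorem~\ref{thm-upper} still applies, and both sides of~\eqref{eq-upper} equal $c(1-p)$.
\end{example}

\section{The lower-layer integral}
\label{sect-lower}

Again fix $p\in(0,1)$, and let $\mathcal F_1^-$ be the class of cdf's whose quantile functions are integrable over $(0,p)$. Together with bounds~\eqref{bounds}, which hold for all cdf's, the next result contains Theorem~5.1 of \citet{gwz2025}.

\begin{theorem}\label{thm-lower}
Suppose that $G^{-1}-F^{-1}$ is integrable over $(0,p)$, as it is whenever $F,G\in\mathcal F_1^-$. Then $F-G$ is integrable over $(-\infty,F^{-1}(p))$, and
\begin{equation}\label{eq-lower}
\int_0^p\big(G^{-1}(u)-F^{-1}(u)\big)\dd u
=\int_{-\infty}^{F^{-1}(p)}\big(F(x)-G(x)\big)\dd x+\Rem(p;F,G).
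\end{equation}
\end{theorem}

\section{The middle-layer integral}
\label{sect-middle}

Now fix $0<p_1<p_2<1$. Every quantile function is bounded on $(p_1,p_2)$, so no hypothesis is needed. Together with bounds~\eqref{bounds}, the next result is Theorem~6.1 of \citet{gwz2025}.

\begin{theorem}\label{thm-middle}
All cdf's $F$ and $G$ satisfy
\begin{multline}\label{eq-middle}
\int_{p_1}^{p_2}\big(G^{-1}(u)-F^{-1}(u)\big)\dd u
=\int_{F^{-1}(p_1)}^{F^{-1}(p_2)}\big(F(x)-G(x)\big)\dd x\\
+\Rem(p_2;F,G)-\Rem(p_1;F,G).
\end{multline}
\end{theorem}

\begin{note}
Subtracting two instances of~\eqref{eq-upper} would prove~\eqref{eq-middle} only under condition~\eqref{cond}. We subtract before integrating with respect to $x$, when every term is still bounded. This is why the middle layer needs no computation of its own.
\end{note}

\section{Conclusion}
\label{conclusion}

We have obtained the three layer identities by integrating a single pointwise identity for the signed indicator of the region between two cdf's. The sign and the bounds of the remainder express one fact: when $x$ lies between the two $p$-quantiles, $p$ lies between $F(x)$ and $G(x)$. The three theorems of \citet{gwz2025} are recovered in full, so the statistical corollaries drawn from them in that paper follow as before.

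\appendix

\section{Technicalities}

\subsection{Proofs of Theorems~\ref{thm-upper}, \ref{thm-lower}, and~\ref{thm-middle}}
\label{app-proofs}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Let $k(u,x)=\ind\{u\le F(x)\}-\ind\{u\le G(x)\}$, as in~\eqref{kernel}. By~\eqref{switch}, this Borel function also equals $\ind\{F^{-1}(u)\le x\}-\ind\{G^{-1}(u)\le x\}$. Hence $\int_\R|k(u,x)|\dd x=|G^{-1}(u)-F^{-1}(u)|$ and, for every bounded Borel function $h$,
\begin{equation}\label{in-x}
\int_\R h(x)k(u,x)\dd x=\int_{F^{-1}(u)}^{G^{-1}(u)}h(x)\dd x .
\end{equation}
Integrating with respect to $u$ instead, and writing $F-p=(F-G)+(G-p)$, we get
\begin{align}
\int_p^1k(u,x)\dd u
&=\big(F(x)-p\big)\ind\{p\le F(x)\}-\big(G(x)-p\big)\ind\{p\le G(x)\}\notag\\
&=\big(F(x)-G(x)\big)\ind\{F^{-1}(p)\le x\}-r_p(x),
\label{in-u}
\end{align}
where $r_p(x)=(p-G(x))k(p,x)$.

Now integrate~\eqref{in-u} over $x\in\R$. Condition~\eqref{cond} says that $k$ is integrable over $(p,1)\times\R$. By Fubini's theorem and~\eqref{in-x} with $h=1$, the left-hand side of~\eqref{in-u} is therefore integrable, with integral $\int_p^1(G^{-1}(u)-F^{-1}(u))\dd u$. By~\eqref{in-x} with $h=p-G$, the function $r_p$ has the finite integral $\Rem(p;F,G)$. The remaining term is then integrable too, and~\eqref{eq-upper} follows.

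Finally, $k(p,x)=1$ means $G(x)<p\le F(x)$, and $k(p,x)=-1$ means $F(x)<p\le G(x)$. Thus, for every $x$,
\[
0\le r_p(x)\le\big(F(x)-G(x)\big)k(p,x)\le|k(p,x)|\,\sup_{y\in\R}\big|G(y)-F(y)\big| .
\]
Integrating over $x$ with the help of~\eqref{in-x} gives~\eqref{bounds}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Subtracting~\eqref{in-u} from $\int_0^1k(u,x)\dd u=F(x)-G(x)$ gives
\[
\int_0^pk(u,x)\dd u=\big(F(x)-G(x)\big)\ind\{x<F^{-1}(p)\}+r_p(x).
\]
By hypothesis, $k$ is integrable over $(0,p)\times\R$. Integrating over $x$ as before yields the asserted integrability and equation~\eqref{eq-lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-middle}]
Subtracting~\eqref{in-u} at $p_2$ from~\eqref{in-u} at $p_1$ gives
\[
\int_{p_1}^{p_2}k(u,x)\dd u=\big(F(x)-G(x)\big)\ind\{F^{-1}(p_1)\le x<F^{-1}(p_2)\}+r_{p_2}(x)-r_{p_1}(x).
\]
Since $G^{-1}-F^{-1}$ is bounded on $(p_1,p_2)$, the function $k$ is integrable over $(p_1,p_2)\times\R$. Integrating over $x$ yields~\eqref{eq-middle}.
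\end{proof}

\subsection{Proof of the claim in Note~\ref{note-sharp}}
\label{app-note}

For fixed $x$, the function $u\mapsto k(u,x)$ does not change sign. Tonelli's theorem therefore gives
\[
\int_p^1\big|G^{-1}(u)-F^{-1}(u)\big|\dd u
=\int_\R\int_p^1|k(u,x)|\dd u\dd x
=\int_\R\bigg|\int_p^1k(u,x)\dd u\bigg|\dd x .
\]
For all cdf's, equation~\eqref{in-u} holds and $r_p$ is integrable. Hence the right-hand side is finite if and only if $F-G$ is integrable over $[F^{-1}(p),\infty)$. \qed

\end{document}
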